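# A Short Proof of the Duality Theorem for U-Boost and Bregman Divergence

Claude

*Autonomous unpublished manuscript*

The geometry of U-Boost rests on a duality theorem: a U-flat subspace and an orthogonal m-flat subspace meet in one point, and this point solves two minimum divergence problems. The difficulty is to show that the subspaces meet at all. We obtain this from a scalar inequality, which bounds a weighted $L^1$ norm by the divergence plus a constant. A four-point identity then settles both problems and their uniqueness together. The proof applies to every differentiable, strictly convex U, every marginal distribution, and every finite set of functions for which the objective is finite. It needs no duality theorem from convex analysis and no description of the set of attainable moments. We also treat empirical distributions and recover the descent and error rate properties of the algorithm.

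## 1 Introduction

AdaBoost (Freund & Schapire, 1997) can be read either as the minimization of a loss or as a projection under linear constraints (Kivinen & Warmuth, 1999; Lebanon & Lafferty, 2001; Collins, Schapire, & Singer, 2002). Murata, Takenouchi, Kanamori, and Eguchi (2004) developed this picture for a general convex function $U$. Their theorem 2, on which their geometrical account is built, states that the two readings have the same solution. That theorem is the subject of this letter.

The original proof infers that two subspaces intersect because the dimension of one equals the codimension of the other. The subspaces are flat in different coordinates, however, and section 4.2 shows that this count is insufficient. Complete proofs of results of this kind follow three main routes:

- **Closure:** On a finite space, one minimizes over the closure of the model and extends the Pythagorean relation to its boundary (Della Pietra, Della Pietra, & Lafferty, 1997, 2002).
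- **Conjugate duality:** On a general space, one computes the conjugate of an integral functional, verifies a constraint qualification, obtains a Lagrange multiplier, and recovers the primal solution from it (Borwein & Lewis, 1991; Csiszár & Matúš, 2012). This theory also covers many integrands that we do not consider.
- **Moment geometry:** For an exponential family, one places the target moments in the interior of the convex support and deduces that the loss grows at infinity (Barndorff-Nielsen, 1978; Brown, 1986). The simplest treatment we know, and the closest to ours, is that of Dymetman (2026). It concerns the Kullback-Leibler (KL) divergence and proves existence on countable spaces, using Carathéodory's theorem and a ball inside a polytope of moments.

We keep the classical plan of minimizing the loss and differentiating at the minimum. The simplification is that growth at infinity is established at each sample point separately, by an inequality in one real variable in which the decision functions do not appear. Moment sets, constraint qualifications, and closures then drop out of the proof.

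The tools themselves are old. The scalar inequality is the kind used to embed an Orlicz space in a weighted $L^1$ space (cf. Musielak, 1983). The four-point identity is used for the KL divergence by Della Pietra et al. (1997), and Dymetman (2026) builds on an equivalent identity. Our contribution is the short, complete proof that they give together for general $U$. Beyond one-variable calculus, it uses only dominated convergence and two facts about finite-dimensional spaces: finite convex functions are continuous, and closed bounded sets are compact.

Section 2 sets up the two problems. Sections 3.1 and 3.2 contain the entire proof, and section 3.3 extends it to boundary data. Section 4 gives consequences for the algorithm and two examples that explain the hypotheses.

## 2 Dual Problems of U-Boost

Let $\mathcal X$ be a feature space with a probability distribution $\mu$, and let $\mathcal Y$ be a finite label set. Functions on $\mathcal X\times\mathcal Y$ are measurable and real valued, and they are identified when they agree almost everywhere. We write

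$$\int g=\int_{\mathcal X}\sum_{y\in\mathcal Y}g(\boldsymbol x,y)\,d\mu(\boldsymbol x),\qquad \langle g,h\rangle=\int gh,$$

so that $\int 1=|\mathcal Y|$. The statement $\langle g,h\rangle=0$ includes the integrability of $gh$.

Let $U$ be differentiable and strictly convex on $R$. Its derivative $u$ is an increasing bijection from $R$ onto an open interval $J$, with inverse $\xi$. A conditional measure $p(y|\boldsymbol x)$ is regarded as a function on $\mathcal X\times\mathcal Y$. We call it *interior* if its values lie in $J$, that is, if $\xi(p)$ is defined.

**Definition 1** (U-divergence). *Put $U^*(s)=\sup_\theta\{s\theta-U(\theta)\}$ and*

$$d(s,\theta)=U^*(s)+U(\theta)-s\theta\ \in[0,\infty]. \tag{2.1}$$

*For any $p$ and any interior $q$, the U-divergence is*

$$D_U(p,q)=\int d(p,\xi(q)). \tag{2.2}$$

The supremum defining $U^*(s)$ is attained at $\theta$ exactly when $s=u(\theta)$. Hence $D_U(p,q)=0$ if and only if $p=q$. For interior $p$, the integrand equals

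$$U(\xi(q))-U(\xi(p))-p\{\xi(q)-\xi(p)\},$$

which is the form used by Murata et al. (2004). The notation $U^*$ serves only to admit other $p$ as well.

**Definition 2** (flat subspaces). *Let $V$ be the linear span of finitely many functions $f_\lambda$. For a measure $p_0$ and an interior measure $q_0$, the U-flat and m-flat subspaces are*

$$\mathcal Q=\{u(\xi(q_0)+f)\mid f\in V\},\qquad \mathcal T=\mathcal T(p_0)=\{p\mid\langle p-p_0,f\rangle=0\ \text{ for all } f\in V\}.$$

In boosting, the $f_\lambda$ are decision functions with values in $\{0,1\}$. We allow them to be unbounded and linearly dependent. The two problems are

$$\text{minimize } D_U(p,q_0)\ \text{ over } p\in\mathcal T, \tag{2.3}$$

$$\text{minimize } D_U(p_0,q)\ \text{ over } q\in\mathcal Q. \tag{2.4}$$

We impose no sign condition on measures, so the square-type $U$ is included. When $u>0$, as in the U-Boost algorithm, all members of $\mathcal Q$ are positive. The common solution found below is then positive, and restricting $\mathcal T$ to positive measures does not change it.

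## 3 Geometrical Structure of the Duality

**3.1 Four-Point Relation.** Only the last term of equation 2.1 involves both arguments. Under orthogonality, the divergence therefore splits into a function of $p$ and a function of $q$.

**Theorem 1** (four-point relation). *Let $q$ and $q_0$ be interior. If $\langle p-p_0,\xi(q)-\xi(q_0)\rangle=0$, then*

$$D_U(p,q)+D_U(p_0,q_0)=D_U(p,q_0)+D_U(p_0,q) \tag{3.1}$$

*in $[0,\infty]$. In particular, this holds for all $p\in\mathcal T$ and $q\in\mathcal Q$.*

**Proof.** By equation 2.1, the integrand on the right is the integrand on the left plus $(p-p_0)(\xi(q)-\xi(q_0))$, whose integral is zero. ∎

The case $p_0=q_0$ is the Pythagorean relation, theorem 1 of Murata et al. (2004).

**3.2 Duality Theorem.** We now come to the main result. Its hypotheses say that the objective in problem 2.4 is defined in its original form and is real valued. The original statement leaves them implicit, and section 4.2 shows that it is false if either is simply omitted.

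**Theorem 2** (duality). *Let $p_0$ be interior, and let $D_U(p_0,q)$ be finite for every $q\in\mathcal Q$. Then $\mathcal T\cap\mathcal Q$ consists of one point $q^*$, which is the unique solution of problem 2.3 and the unique solution of problem 2.4.*

**Proof.** *Step 1: Problem 2.4 has a solution.* At each point $(\boldsymbol x,y)$, the function $e(t)=d(p_0,\xi(p_0)+t)$ is finite and convex, vanishes at $t=0$, and is positive elsewhere. The weight $w=\min\{1,e(1),e(-1)\}$ is therefore positive, and

$$w|t|\le 1+e(t)\qquad(t\in R). \tag{3.2}$$

Indeed, $w|t|\le1$ when $|t|\le1$, and convexity gives $e(t)\ge|t|\,e(t/|t|)\ge w|t|$ otherwise. Substitute the residual $r=\xi(q)-\xi(p_0)$ for $t$ and integrate:

$$\int w|r|\ \le\ |\mathcal Y|+\int e(r)\ =\ |\mathcal Y|+D_U(p_0,q). \tag{3.3}$$

As $q$ ranges over $\mathcal Q$, the residuals thus form a finite-dimensional affine subspace of the space with norm $\int w|\cdot|$. On this subspace, $\int e(r)$ is finite and convex, hence continuous, and by inequality 3.3 it tends to infinity with the norm. It attains its minimum at some $r^*=\xi(q^*)-\xi(p_0)$ with $q^*\in\mathcal Q$.

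*Step 2: This solution lies in $\mathcal T$.* Let $f\in V$. For $0<|s|\le1$, convexity gives

$$e(r^*)-e(r^*-f)\ \le\ \frac{e(r^*+sf)-e(r^*)}{s}\ \le\ e(r^*+f)-e(r^*).$$

Both bounds are integrable, and the quotient tends to $(q^*-p_0)f$ as $s\to0$. By dominated convergence, $\langle q^*-p_0,f\rangle$ is the derivative of $\int e(r^*+sf)$ at its minimum $s=0$. Hence it is zero.

*Step 3: Both problems have only this solution.* Let $A$ and $B$ be the solution sets of problems 2.3 and 2.4, and minimize both sides of equation 3.1 over $\mathcal T\times\mathcal Q$. Since $\mathcal T\cap\mathcal Q$ is nonempty, the left side has the finite minimum $D_U(p_0,q_0)$, attained exactly when $p=q$. The right side is minimized exactly on $A\times B$. Therefore,

$$A\times B=\{(q,q)\mid q\in\mathcal T\cap\mathcal Q\}.$$

A nonempty product set contained in the diagonal is a single point, so $A=B=\mathcal T\cap\mathcal Q=\{q^*\}$. ∎

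Note that $w$ need not be bounded away from zero, because any positive weight defines a norm. This is why we need no second derivative or growth condition for $U$, and why $p_0$ may come arbitrarily close to the ends of $J$. Note also that $w$ depends only on $U$ and $p_0$. Inequality 3.3 holds for every choice of $V$, whereas a moment set has to be analyzed together with the functions that define it.

**3.3 Note on Boundary Data.** An empirical distribution takes the value zero, so it is usually not interior. The following criterion says exactly when the duality survives for such data.

**Corollary 1.** *Let $p_0$ be any measure such that $D_U(p_0,\cdot)$ is finite on $\mathcal Q$. The conclusion of theorem 2 holds if and only if $\mathcal T$ contains an interior measure $p_1$ with $D_U(p_1,q_0)<\infty$.*

**Proof.** If the conclusion holds, take $p_1=q^*$, for which $D_U(q^*,q_0)\le D_U(p_0,q_0)$. Conversely, given $p_1$, equation 3.1 shows that $D_U(p_1,\cdot)$ is finite on $\mathcal Q$. Since $\mathcal T(p_1)=\mathcal T(p_0)$, theorem 2 applied to $p_1$ shows that $\mathcal T\cap\mathcal Q$ is nonempty. Step 3 does not require $p_0$ to be interior, and it completes the proof. ∎

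For a finite sample, the known remedy when this criterion fails is to replace $\mathcal Q$ by its closure $\overline{\mathcal Q}$ (Della Pietra et al., 1997, 2002). This version also follows from theorem 2, by the familiar device of perturbing the data and passing to a limit (see, e.g., Grendár & Špitalský, 2014).

Suppose that $\mu$ has finite support, so that measures are vectors. At a finite endpoint $c$ of $J$, define $d(s,\xi(c))$ as the limit of $d(s,\theta)$ as $u(\theta)\to c$. If $U^*(s)=\infty$, this limit is infinite. Otherwise $d(s,\cdot)$ has infimum zero and derivative $u(\theta)-s$, so the limit is zero for $s=c$ and infinite for $s\ne c$. Thus $D_U(p,\cdot)$ extends continuously to $\overline{\mathcal Q}$, with values in $[0,\infty]$. It vanishes at $q$ exactly when $q=p$ and $U^*(p)$ is finite.

**Corollary 2.** *Let $\mu$ have finite support, and let $D_U(p_0,q_0)<\infty$. With $\mathcal Q$ replaced by $\overline{\mathcal Q}$, problems 2.3 and 2.4 have the same unique solution.*

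**Proof.** The values of $p_0$ lie in the closure of $J$, because $U^*$ is infinite elsewhere. Hence $p_\varepsilon=(1-\varepsilon)p_0+\varepsilon q_0$ is interior for $0<\varepsilon<1$. Theorem 2 and the convexity of $U^*$ give $q_\varepsilon\in\mathcal T(p_\varepsilon)\cap\mathcal Q$ with

$$D_U(q_\varepsilon,q_0)\le D_U(p_\varepsilon,q_0)\le D_U(p_0,q_0).$$

The definition of $U^*$ implies $d(s,\theta)\ge\pm s+U(\theta)-U(\theta\pm1)$, so the vectors $q_\varepsilon$ are bounded. Let $q^*$ be a limit point as $\varepsilon\to0$. Then $q^*\in\mathcal T\cap\overline{\mathcal Q}$. As a supremum of affine functions, $U^*$ is lower semicontinuous, so $U^*(q^*)$ is finite and $D_U(q^*,q^*)=0$.

Equation 3.1 extends to $\mathcal T\times\overline{\mathcal Q}$ by continuity in $q$. As in step 3, the product of the two solution sets contains $(q^*,q^*)$ and lies in the diagonal, so it is that single point. ∎

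## 4 Properties of U-Boost

**4.1 Descent and Error Rate Properties.** Consider examples $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, in which each input has one label. Let $\mu$ be the empirical marginal and $\tilde p(y|\boldsymbol x_i)=I(y=y_i)$, where $I$ is the indicator function. Write $\tilde f(\boldsymbol x_i)=f(\boldsymbol x_i,y_i)$. The U-loss is

$$L_U(q)=\int\{U(\xi(q))-\tilde p\,\xi(q)\}.$$

Given $q_{t-1}$ and a decision function $f_t$, the algorithm chooses $q_t$ to minimize $L_U$ over $\{u(\xi(q_{t-1})+f)\mid f\in V_t\}$. There are two choices of $V_t$:

- **Empirical U-model:** $V_t$ is spanned by $f_t-\tilde f_t$.
- **Normalized U-model:** $V_t$ is spanned by $f_t$ and the functions of $\boldsymbol x$ alone.

The second description agrees with the usual one, which subtracts from $\xi(q_{t-1})+\alpha f_t$ the shift $b(\boldsymbol x)$ that makes $\sum_y q(y|\boldsymbol x)=1$. Indeed, the loss is convex in $b(\boldsymbol x)$, with derivative proportional to $1-\sum_yq(y|\boldsymbol x)$. The normalizing shift is therefore the optimal shift, and both models can be treated at once.

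For $u>0$ and $|\mathcal Y|\ge2$, the weighted error at the next step is

$$\epsilon_{t+1}(f)=\frac1{Z}\sum_{i=1}^n\sum_{y\ne y_i}\frac{f(\boldsymbol x_i,y)-f(\boldsymbol x_i,y_i)+1}{2}\,q_t(y|\boldsymbol x_i)=\frac12+\frac{n}{2Z}\langle q_t,f-\tilde f\rangle, \tag{4.1}$$

where $Z=\sum_i\sum_{y\neq y_i}q_t(y|\boldsymbol x_i)$. The next statement combines equation 3.34 and theorem 3 of Murata et al. (2004).

**Theorem 3.** *In either model, whenever the minimizer $q_t$ exists,*

$$L_U(q_{t-1})-L_U(q_t)=D_U(q_t,q_{t-1}),\qquad \epsilon_{t+1}(f_t)=\frac12. \tag{4.2}$$

**Proof.** Differentiating the finite sum $L_U$ at its minimum gives $\langle\tilde p,f\rangle=\langle q_t,f\rangle$ for all $f\in V_t$. With $f=\xi(q_{t-1})-\xi(q_t)$, this lets us replace $\tilde p$ by $q_t$ in $L_U(q_{t-1})-L_U(q_t)$, which turns that difference into $D_U(q_t,q_{t-1})$. With $f=f_t-\tilde f_t$, we have $\langle\tilde p,f\rangle=0$, so the last term of equation 4.1 vanishes for $f_t$. ∎

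**4.2 Illustrative Examples.** In both examples, $\mathcal Y=\{+1,-1\}$. The subspace $\mathcal Q$ has dimension one and $\mathcal T$ is defined by one linear constraint, yet the two are disjoint.

**Example 1** (boundary data). Take $U(z)=\exp(z)$ and a single example with label $+1$, and write a measure as $(p(+1),p(-1))$. Let $p_0=\tilde p=(1,0)$ and $q_0=(1,1)$. For the correct classifier $f=(1,0)$, let $V$ be spanned by $f-\tilde f=(0,-1)$. Then

$$\mathcal Q=\{(1,\exp(-\alpha))\mid\alpha\in R\},\qquad\mathcal T=\{p\mid p(-1)=0\}.$$

The objective of problem 2.4 equals $\exp(-\alpha)$, which is finite and has no minimum. The solution in corollary 2 is the limit point $(1,0)$.

**Example 2** (infinite objective). Let $\mathcal X=[1,\infty)$, let $\mu$ have density proportional to $x^{-2}\exp(-x)$, and let $U$ be an antiderivative of $u(z)=\exp(\exp z)$. Let $V$ be spanned by the decision function $f=1$, and put

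$$q_0(y|x)=\exp(x),\qquad p_0(y|x)=\exp(x)+I(x\le2).$$

Both measures are interior. Also $D_U(p_0,q_0)<\infty$, since its integrand is bounded on $[1,2]$ and zero elsewhere. The members of $\mathcal Q$ are $q_\alpha(y|x)=\exp(x\exp\alpha)$. The integral $\int(q_\alpha-p_0)$ is negative for $\alpha\le0$ and infinite for $\alpha>0$, so no $q_\alpha$ lies in $\mathcal T$.

Thus the finiteness hypothesis of theorem 2 cannot be reduced to finiteness at $q_0$, even for decision functions. Csiszár and Matúš (2012, section 10) give related examples.

## 5 Conclusion

We have proved the duality theorem of U-Boost, including the existence of the intersection point, from inequality 3.2 and identity 3.1. The inequality reduces existence to minimizing a continuous function on a compact set. The identity shows that the two optimization problems are the two halves of one problem, the minimization of $D_U(p,q)$ over $\mathcal T\times\mathcal Q$.

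The results of Murata et al. (2004) on consistency, efficiency, and robustness are separate from the duality theorem and have not been revisited here. Our closure statement is limited to finite samples. For generalized solutions on arbitrary spaces, we refer to Csiszár and Matúš (2012).

## References

Barndorff-Nielsen, O. (1978). *Information and exponential families in statistical theory*. New York: Wiley.

Borwein, J. M., & Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM Journal on Control and Optimization, 29*(2), 325–338.

Brown, L. D. (1986). *Fundamentals of statistical exponential families*. Hayward, CA: Institute of Mathematical Statistics.

Collins, M., Schapire, R. E., & Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning, 48*, 253–285.

Csiszár, I., & Matúš, F. (2012). Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. *Kybernetika, 48*(4), 637–689.

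Della Pietra, S., Della Pietra, V., & Lafferty, J. (1997). Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 19*(4), 380–393.

Della Pietra, S., Della Pietra, V., & Lafferty, J. (2002). *Duality and auxiliary functions for Bregman distances* (Tech. Rep. CMU-CS-01-109). Pittsburgh, PA: School of Computer Science, Carnegie Mellon University.

Dymetman, M. (2026). *Exponential families from a single KL identity*. arXiv:2604.28036.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*(1), 119–139.

Grendár, M., & Špitalský, V. (2014). *Multinomial and empirical likelihood under convex constraints: Directions of recession, Fenchel duality, perturbations*. arXiv:1408.5621.

Kivinen, J., & Warmuth, M. K. (1999). Boosting as entropy projection. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory* (pp. 134–144). New York: ACM Press.

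Lebanon, G., & Lafferty, J. (2001). Boosting and maximum likelihood for exponential models. In *Advances in Neural Information Processing Systems, 14* (pp. 447–454). Cambridge, MA: MIT Press.

Murata, N., Takenouchi, T., Kanamori, T., & Eguchi, S. (2004). Information geometry of U-Boost and Bregman divergence. *Neural Computation, 16*(7), 1437–1481.

Musielak, J. (1983). *Orlicz spaces and modular spaces*. Berlin: Springer-Verlag.
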